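\documentclass{article}
\usepackage{a4wide,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{{\bf 1}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}

\title{Sharp bounds on PageRank mass\\ and on the fair damping factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Avrachenkov, Litvak and Pham bounded the PageRank mass of the extended strongly connected component (ESCC) of the Web Graph and deduced that a fair damping factor $c^*$ is close to $1/2$. We show that the hypotheses of their arXiv statement imply neither of its two bounds. We replace these by bounds that hold whenever the graph has a dangling page and a page outside ESCC. For any given degree data, we determine the infimum and supremum of the ESCC mass and of $c^*$ over graphs of all sizes, by a convex variational formula. The formula also gives the range of the PageRank of any set of pages when copies of a graph are rewired inside ESCC with all degrees preserved. Column sums of the transition matrix give further bounds, which are explicit and asymptotically attained. As the probability $q$ of leaving ESCC in one step vanishes, the worst-case value of $c^*$ tends to $(\sqrt5-1)/2$. If the column sums are bounded by $\kappa>1$, the worst-case value of $c^*-1/2$ is of order $q$ exactly when $\kappa<2$. Under a power-law bound on in-degrees with tail exponent above one, it decays only as a power of $1/\log(1/q)$.
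\end{abstract}

\section{Introduction}

PageRank \cite{PB} orders Web pages by how often a random surfer visits them. Consider $n$ pages, of which page $i$ has $d_i$ outgoing links, and call $i$ dangling if $d_i=0$. Put
\[
p_{ij}=\begin{cases}1/d_i,&\text{if $i$ links to $j$},\\ 1/n,&\text{if $i$ is dangling},\\ 0,&\text{otherwise.}\end{cases}
\]
The surfer moves according to $P=(p_{ij})$ with probability $c$, the damping factor, and otherwise restarts from a uniformly chosen page. The stationary distribution is
\begin{equation}\label{PR}
\pi(c)=\frac{1-c}{n}\one^T[I-cP]^{-1}.
\end{equation}

For $c$ near one, the mass collects in dead ends \cite{BSV,ALP}. To measure this effect, Avrachenkov, Litvak and Pham \cite{ALP} introduced the Extended Strongly Connected Component (ESCC). Let $\alpha$ be the fraction of pages in ESCC, $T$ the corresponding block of $P$, and $\lambda_1$ its Perron--Frobenius eigenvalue. Let $\tau$ be the exit time from ESCC of the $P$-walk started uniformly in it, and let $p_1=\Prob(\tau>1)$. Proposition~2 of \cite{ALP}, repeated as Proposition~3 of \cite{ALP2}, asserts that the mass $\|\pi_T(c)\|_1$ of ESCC satisfies, for $c\in(0,1)$,
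\begin{align}
\|\pi_T(c)\|_1&<\frac{\alpha(1-c)}{1-c\lambda_1}&&\text{if } p_1<\lambda_1,\label{oldub}\\
\|\pi_T(c)\|_1&>\frac{\alpha(1-c)}{1-cp_1}&&\text{if } \frac1{1-p_1}<\E\tau .\label{oldlb}
\end{align}
Their third fairness criterion, recalled in Section~\ref{sec:data}, selects a damping factor $c^*$. From (\ref{oldub}) and (\ref{oldlb}) they obtain
\begin{equation}\label{oldc}
\frac1{1+\lambda_1}<c^*<\frac1{1+p_1},
\end{equation}
which is their main argument for $c\approx1/2$.

The proof in \cite{ALP} assumes that two concave decreasing functions with common endpoints cannot cross. We show that (\ref{oldub}), (\ref{oldlb}) and both sides of (\ref{oldc}) can fail even when both hypotheses hold. (All references to \cite{ALP,ALP2} are to the arXiv texts.) The non-strict inequalities are valid if the ratios $\Prob(\tau>k)/\Prob(\tau>k-1)$ increase with $k$, as was observed in the datasets of \cite{ALP}. That condition, however, concerns all powers of $T$. Here we ask what can be guaranteed from information that is collected in one pass over the links, once ESCC is known.

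Extremal values of PageRank have been studied as problems of choosing outgoing links \cite{KNV,CJB,FABG} or of redirecting a limited number of them \cite{LSZZ}. Linear programming is used for this purpose in \cite{CJB,FABG}. In our problem every in-degree is fixed as well, which couples the choices of all pages. Graphs with prescribed degrees are considered in \cite{CLO}, where the wiring is random. To our knowledge, the extreme values for prescribed degrees have not been determined before.

After the preliminaries of Section~\ref{sec:data}, our contributions are the following. In Section~\ref{sec:degrees} we find the exact range of the PageRank of any set of pages under degree-preserving rewiring of copies of a graph (Theorem~\ref{th:main}). This gives the best possible bounds on the ESCC mass for every degree profile. In Section~\ref{sec:escc} we replace the geometric sequences behind (\ref{oldub}) and (\ref{oldlb}) by iterates of two Lorenz curves, and prove that the resulting bounds are asymptotically attained (Theorem~\ref{th:lorenz}). In Section~\ref{sec:half} we derive the sharp counterparts of (\ref{oldc}), and find the worst-case rate at which $c^*$ approaches $1/2$ under bounded column sums and under power-law in-degrees (Theorem~\ref{th:rates}). Sharpness always refers to graphs of unrestricted size. Section~\ref{sec:concl} concludes.

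\section{Ergodic structure and degree data}
\label{sec:data}

Consider a finite directed graph without loops or multiple links. Let $C$ be the set of pages from which a dangling page can be reached, dangling pages included, and let $O$ be its complement. We speak of a \emph{Web Graph} when $C$ and $O$ are both nonempty. The set $C$ is strongly connected under $P$ and is the ESCC. The set $O$ is the Pure OUT component: it has no dangling pages and no links to $C$. Denote by $T$ and $Q$ the blocks of $P$ on $C$ and $O$, and by $u_T$ the uniform distribution on $C$. Put $n_T=|C|$ and $\alpha=n_T/n$.

Define
\[
a_k=\Prob(\tau>k)=u_TT^k\one,\qquad g(c)=\sum_{k\ge0}a_kc^k,\qquad q=1-p_1 .
\]
A dangling row of $T$ sums to $\alpha$, so $0<p_1<1$. By (\ref{PR}),
\begin{equation}\label{mass}
\|\pi_T(c)\|_1=\alpha(1-c)g(c)=\alpha\bigl(1-\Lambda(c)\bigr),\qquad \Lambda(c):=\E c^\tau .
\end{equation}
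Thus $\Lambda(c)$ is the proportion of its share $\alpha$ that ESCC loses.

The fairness criterion of \cite{ALP} requires $\|\pi_T(c)\|_1=\alpha vT\one$, where $v=\pi_T(c)/\|\pi_T(c)\|_1$. Since $vT\one=(g-1)/(cg)$, this reads $(cg-1)((1-c)g-1)=0$. The second factor is negative, so $c^*$ solves
\begin{equation}\label{cstar}
c^*g(c^*)=1 .
\end{equation}
The function $cg(c)$ increases strictly, and $1+p_1c\le g(c)<1/(1-c)$. Hence $c^*$ exists, is unique, and lies in $(1/2,1)$.

We use two kinds of data. For $i\in C$, let $m_i$ and $\ell_i$ be the numbers of links from $i$ to $C$ and to $O$, and let $e_i$ be the in-degree of $i$. The \emph{degree profile} $\nu$ is the empirical distribution of $(m_i,\ell_i,e_i)$ over $C$. Note that $\sum_Cm_i=\sum_Ce_i$, that $m_i=0$ exactly for dangling pages, and that $(\alpha,\nu)$ determines $p_1$. The \emph{weight} of $j\in C$ is the column sum $w_j=\sum_{i\in C}T_{ij}$. The mean weight is $p_1$.

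The next example shows that new bounds are needed.

\begin{proposition}\label{pr:example}
There is a Web Graph on $18$ pages with $p_1<\lambda_1$ and $1/(1-p_1)<\E\tau$, for which (\ref{oldub}) fails at every $c\in(1/2,1)$, and $c^*<1/(1+\lambda_1)$.
\end{proposition}

\noindent{\bf Proof.} Take the path $1\to2\to3$, with page $3$ dangling, and a directed cycle on pages $8,\dots,18$. Each of the pages $4,\dots,7$ links to page $3$ and to three pages of the cycle. Then $C=\{1,\dots,7\}$ and $p_1=61/126$. The positive vector $(4,2,1,\frac12,\frac12,\frac12,\frac12)^T$ is an eigenvector of $T$, and gives $\lambda_1=1/2>p_1$. Solving $[I-cT]x=\one$, we find
\[
g(c)=\frac{18(7+3c+c^2)}{7(2-c)(9+4c+c^2)},\qquad
(1-c\lambda_1)g(c)=1+\frac{c(2c-1)}{7(9+4c+c^2)} .
\]
Hence $\E\tau=g(1)=99/49>126/65=1/(1-p_1)$, and (\ref{oldub}) is reversed for $c>1/2$. At $c=1/(1+\lambda_1)=2/3$ we get $cg(c)>1$, so $c^*<2/3$. \qed

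Counterexamples to (\ref{oldlb}) and to the right side of (\ref{oldc}) follow from Proposition~\ref{pr:golden} below.

\section{PageRank mass under prescribed degrees}
\label{sec:degrees}

Fix a Web Graph $W$, a set $A$ of its pages, and $c\in(0,1)$. A \emph{rewiring} $W'$ of $W$ is obtained from any number $N\ge1$ of disjoint copies of $W$ by rearranging the links that have both ends in ESCC. Every page must keep its in-degree and out-degree, no loops or multiple links may appear, and ESCC must consist of the same pages. In particular, $W'$ has the same $\alpha$ and $\nu$ as $W$. Let $\pi_{W'}(A)$ be the total PageRank in $W'$ of the copies of $A$.

Define $h=(1-c)[I-cQ]^{-1}\one_{A\cap O}$ on $O$. Given $\theta\in[0,1]$, assign to each $i\in C$ the affine map of $[0,1]$ into itself
\[
\psi_i(y)=(1-c)\one_A(i)+
\begin{cases}
\dfrac{c}{d_i}\Bigl(m_iy+\displaystyle\sum_{j\in O:\,i\to j}h(j)\Bigr),& d_i>0,\\[3mm]
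c\,\theta,& d_i=0 .
\end{cases}
\]
For $\sigma\in\{+1,-1\}$ put
\begin{align}
V_\sigma(\theta)&=\inf_{\varphi}\ \sum_{i\in C}\ \max_{y\in[0,1]}\Bigl\{\sigma\psi_i(y)+e_i\,\varphi(\psi_i(y))-m_i\,\varphi(y)\Bigr\},\label{V}\\
B_\sigma(\theta)&=\frac1n\Bigl(\sum_{j\in O}h(j)+\sigma V_\sigma(\theta)\Bigr),\label{B}
\end{align}
where $\varphi$ ranges over continuous convex functions on $[0,1]$. One may think of $\varphi(y)$ as the price of a link to a page of value $y$. A page pays for its $m_i$ outgoing links and is paid for its $e_i$ incoming links.

\begin{theorem}\label{th:main}
The maps $B_-$ and $B_+$ are $c$-contractions of $[0,1]$. If $\theta_-$ and $\theta_+$ are their fixed points, then the closure of the set
\[
\{\pi_{W'}(A):\ W'\text{ is a rewiring of }W\}
\]
is the interval $[\theta_-,\theta_+]$. For every integer $M\ge1$, replacing $V_\sigma(\theta)$ in (\ref{B}) by the value of the linear program (\ref{LP}) below changes $B_\sigma(\theta)$ by at most $c/((1-c)M)$.
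\end{theorem}

\noindent{\bf Proof.} \emph{Step 1: a fixed point equation.} Let $W'$ be a rewiring of $N$ copies of $W$, with ESCC $C'$ and transition matrix $P'$. A copy $v$ of page $i$ inherits $\psi_v,m_v,e_v$ from $i$. For a function $f$ on $C'$, let $\bar f(v)$ be its average over the $m_v$ successors of $v$ in $C'$, with $\bar f(v)=0$ if $m_v=0$. For each $\theta$, the system
\begin{equation}\label{system}
h^\theta(v)=\psi_v\bigl(\overline{h^\theta}(v)\bigr),\qquad v\in C',
\end{equation}
has a unique solution in $[0,1]^{C'}$, because its right side is a $c$-contraction in the maximum norm. Put
\[
V_\sigma^{W'}(\theta)=\frac\sigma N\sum_{v\in C'}h^\theta(v),\qquad
B_{W'}(\theta)=\frac1n\Bigl(\sum_{j\in O}h(j)+\sigma V_\sigma^{W'}(\theta)\Bigr).
\]
The function $B_{W'}$ does not depend on $\sigma$. It maps $[0,1]$ into itself and is affine and nondecreasing. Its slope is at most $c$, since (\ref{system}) gives
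\[
\|h^\theta-h^{\theta'}\|_\infty\le c\max\{|\theta-\theta'|,\|h^\theta-h^{\theta'}\|_\infty\}.
\]

Let $A'$ be the set of copies of $A$. By (\ref{PR}), the vector $(1-c)[I-cP']^{-1}\one_{A'}$ has mean $\pi_{W'}(A)$. It equals $h$ on each copy of $O$, and on $C'$ it solves (\ref{system}) with $\theta=\pi_{W'}(A)$. Therefore $\pi_{W'}(A)$ is the unique fixed point of $B_{W'}$.

In Steps 2--4 we fix $\theta$ and $\sigma$, and prove that
\begin{equation}\label{duality}
V_\sigma(\theta)=\sup_{W'}V_\sigma^{W'}(\theta).
\end{equation}

\emph{Step 2: the bound.} Let $\varphi$ be convex and $y_v=\overline{h^\theta}(v)$. Apply Jensen's inequality at each page, and then count the links inside $C'$ by their heads:
\[
\sum_{v\in C'}m_v\varphi(y_v)\le\sum_{v\in C'}e_v\varphi(h^\theta(v)).
\]
Since $h^\theta(v)=\psi_v(y_v)$, it follows that
\[
\sigma\sum_vh^\theta(v)\le\sum_v\bigl\{\sigma\psi_v(y_v)+e_v\varphi(\psi_v(y_v))-m_v\varphi(y_v)\bigr\}.
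\]
Thus $V_\sigma^{W'}(\theta)\le V_\sigma(\theta)$.

\emph{Step 3: a linear program.} Let $Y=\{0,1/M,\dots,1\}$. For $r\in Y$, let $\omega_r(z)=\max\{0,1-M|z-r|\}$. For $z\in[0,1]$ the numbers $\omega_r(z)$ form a probability vector on $Y$ with mean $z$. Consider the following program in variables $x(i,s)\ge0$, $i\in C$, $s\in Y$:
\begin{equation}\label{LP}
\begin{aligned}
\text{maximize}\quad&\sum_{i,s}\sigma\psi_i(s)\,x(i,s)\\
\text{subject to}\quad&\sum_sx(i,s)=1,&&i\in C,\\
&\sum_im_i\,x(i,r)=\sum_{i,s}e_i\,\omega_r(\psi_i(s))\,x(i,s),&&r\in Y .
\end{aligned}
\end{equation}
Its dual is to minimize $\sum_it_i$ over real $t_i$ and $\varphi_r$, subject to
\begin{equation}\label{dual}
t_i+m_i\varphi_s\ge\sigma\psi_i(s)+e_i\sum_r\omega_r(\psi_i(s))\,\varphi_r,\qquad i\in C,\ s\in Y .
\end{equation}
The dual is clearly feasible. Given a feasible point, let $\check\varphi(y)$ be the minimum of $\sum_s\eta_s\varphi_s$ over probability vectors $\eta$ on $Y$ with mean $y$. This function is convex and piecewise linear, and $\check\varphi(z)\le\sum_r\omega_r(z)\varphi_r$.

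Hence the right side of (\ref{dual}) is at least $R_i(s)$, where $R_i=\sigma\psi_i+e_i\,\check\varphi\circ\psi_i$ is convex. Averaging (\ref{dual}) with the minimizing vector $\eta$ for $y$, we get
\[
t_i+m_i\check\varphi(y)\ge\sum_s\eta_sR_i(s)\ge R_i(y),\qquad y\in[0,1].
\]
So $\sum_it_i\ge V_\sigma(\theta)$, and the latter is finite by Step 2. By linear programming duality, (\ref{LP}) has an optimal solution $x$, whose value $V^{(M)}$ satisfies $V^{(M)}\ge V_\sigma(\theta)$.

\emph{Step 4: from the program to a graph.} In this step $O(1)$ denotes quantities bounded independently of $N$. Take $N$ copies of each $i\in C$, and give the label $s$ to $Nx(i,s)+O(1)$ of them. Each copy has $m_i$ outgoing and $e_i$ incoming half-links. Outgoing half-links receive the label of their page. Among the incoming half-links of the copies of $i$ labelled $s$, give the label $r$ to
\[
Ne_i\,\omega_r(\psi_i(s))\,x(i,s)+O(1)
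\]
of them, using only labels with $\omega_r(\psi_i(s))>0$.

By the last constraint in (\ref{LP}), the numbers of incoming and outgoing half-links with any given label differ by $O(1)$. Join half-links with equal labels as far as possible, and join the remaining $O(1)$ arbitrarily. This produces a multigraph $H$ with the required degrees.

For a copy $v$ of $i$ labelled $s$, put $f(v)=\psi_i(s)$. If all outgoing half-links of $v$ were joined to the same label, then $|f(v')-s|\le1/M$ for every successor $v'$ of $v$. Therefore the residual
\[
\delta(v)=\psi_v(\bar f(v))-f(v)
\]
satisfies $|\delta(v)|\le c/M$ for all but $O(1)$ vertices. Also, $\sigma N^{-1}\sum_vf(v)=V^{(M)}+O(1)/N$.

The multigraph $H$ may have loops, multiple links, and vertices that cannot reach a dangling page. Lemma~\ref{lm} in the Appendix repairs this. For every large prime $L$, it gives a rewiring $W'$ whose ESCC consists of an $L$-fold cover of $H$ and $b_H$ further copies of $C$, with $2b_H$ links redirected. Here $b_H$ does not depend on $L$.

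Lift $f$ to the cover, and put $f=0$ on the further copies. In $W'$ we have $|\delta|\le1$ everywhere, and $|\delta|\le c/M$ outside a fraction $\varepsilon$ of $C'$. If first $L\to\infty$ and then $N\to\infty$, then $\varepsilon\to0$ and the mean of $\sigma f$ over $C'$ tends to $V^{(M)}/n_T$.

Let $S$ be the ESCC block of $P'$ with its dangling rows replaced by zero. Then $h^\theta-f=\delta+cS(h^\theta-f)$, so $h^\theta-f=\sum_{k\ge0}c^kS^k\delta$. The row sums of $S$ are at most one, and its column sums are at most $\Delta=\max\{1,\max_ie_i\}$. Consequently,
\[
\frac1{|C'|}\sum_{v\in C'}|h^\theta(v)-f(v)|\le\frac{c}{(1-c)M}+\sum_{k\ge0}c^k\min\{1,\varepsilon\Delta^k\}.
\]
The last sum vanishes as $\varepsilon\to0$. Together with Steps 2 and 3, this gives
\[
\sup_{W'}V^{W'}_\sigma(\theta)\le V_\sigma(\theta)\le V^{(M)}\le\sup_{W'}V^{W'}_\sigma(\theta)+\frac{n_T\,c}{(1-c)M}.
\]
This proves the last assertion of the theorem. Letting $M\to\infty$ proves (\ref{duality}).

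\emph{Step 5: the range.} By (\ref{duality}), $B_+=\sup_{W'}B_{W'}$ and $B_-=\inf_{W'}B_{W'}$, so both are $c$-contractions of $[0,1]$. The function $\theta-B_{W'}(\theta)$ has slope at least $1-c$, vanishes at $\pi_{W'}(A)$, and is nonnegative at $\theta_+$. Hence
\[
0\le\theta_+-\pi_{W'}(A)\le\frac{B_+(\theta_+)-B_{W'}(\theta_+)}{1-c},
\]
and the right side can be made arbitrarily small. The argument for $\theta_-$ is symmetric.

Finally, a disjoint union of copies of two rewirings $W'$ and $W''$ is again a rewiring. Its function $B$ is a convex combination of $B_{W'}$ and $B_{W''}$, and any rational coefficients can occur. The fixed point depends continuously on the coefficients, so the attained values are dense in $[\theta_-,\theta_+]$. \qed

The set $A$ may be a single dead end, the giant strongly connected component of $W$, or any other group of pages. For $A=C$ we have $h=0$ on $O$, and
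\[
\psi_i(y)=1-c+\frac{c\,m_i\,y}{m_i+\ell_i}\quad(m_i>0),\qquad \psi_i(y)=1-c+c\theta\quad(m_i=0).
\]
Then $B_\pm$ depend only on $c$, $\alpha$ and $\nu$. Writing $\theta_\pm(c)$ for their fixed points, we conclude that \emph{every Web Graph with data $(\alpha,\nu)$ satisfies}
\begin{equation}\label{sharp}
\theta_-(c)\le\|\pi_T(c)\|_1\le\theta_+(c),
\end{equation}
\emph{and neither bound can be improved for any $c\in(0,1)$ and any $(\alpha,\nu)$ that comes from a Web Graph.} Pages with equal triples $(m_i,\ell_i,e_i)$ can be merged in (\ref{LP}). The size of the program then depends only on $M$ and on the number of distinct triples.

\section{PageRank mass of ESCC: explicit bounds}
\label{sec:escc}

When the weights $w_j$ are prescribed instead of the degrees, the extremal problem has a closed-form solution. Let $\mu$ be a distribution on $[0,\infty)$ with mean $p\in(0,1)$ and nondecreasing quantile function $\xi$. Its lower and upper Lorenz curves are
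\[
\Psi(a)=\int_0^a\xi(x)\,dx,\qquad \Phi(a)=\int_{1-a}^1\xi(x)\,dx,\qquad a\in[0,1].
\]
We write $\Psi^k$ and $\Phi^k$ for their $k$-fold iterates. Following a random walk through a curve of extremal partial sums is an idea of Lov\'asz and Simonovits \cite{LS}, who used it to bound mixing times.

\begin{theorem}\label{th:lorenz}
\begin{itemize}
\item[(i)] For any Web Graph, let $\mu$ be the empirical distribution of its weights. Then $\Psi^k(1)\le a_k\le\Phi^k(1)$ for all $k$. Hence, for $c\in(0,1)$,
\begin{equation}\label{lorenz}
\alpha(1-c)\sum_{k\ge0}c^k\Psi^k(1)\le\|\pi_T(c)\|_1\le\alpha(1-c)\sum_{k\ge0}c^k\Phi^k(1).
\end{equation}
\item[(ii)] Let $\mu$ be any distribution on $[0,\infty)$ with mean $p\in(0,1)$, and let $\Xi$ be either $\Psi$ or $\Phi$. There is a sequence of Web Graphs whose weight distributions converge weakly to $\mu$, and along which
\[
a_k\to\Xi^k(1)\ \text{ for all }k,\qquad \alpha\to1,\qquad\lambda_1\to1,\qquad \E\tau\to\infty .
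\]
If $\mu$ is supported in $[0,\kappa]$ with $\kappa\ge1$, then also $\limsup\max_jw_j\le\kappa$.
\end{itemize}
\end{theorem}

\noindent{\bf Proof.} (i) The vector $s=T^k\one$ has entries in $[0,1]$ and mean $a_k$, and $a_{k+1}=n_T^{-1}\sum_jw_js_j$. Under these constraints the sum is smallest when $s$ is placed on the smallest weights, and largest when it is placed on the largest ones. Thus
\begin{equation}\label{onestep}
\Psi(a_k)\le a_{k+1}\le\Phi(a_k).
\end{equation}
Both curves are nondecreasing, so the claim follows by induction and (\ref{mass}).

(ii) Write $\Xi(a)=\int_0^a\zeta(x)\,dx$, where $\zeta(x)$ is $\xi(x)$ or $\xi(1-x)$. For $N\ge2$ take
\begin{itemize}
\item $N^3$ main pages, placed at the positions $i/N^3$, $1\le i\le N^3$;
\item $N^2$ dangling pages;
\item a directed ring of $N^2$ pages, one of which also links to a dangling page;
\item a directed cycle of $N^2$ pages, which will be Pure OUT.
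\end{itemize}
For $1\le r\le N$, let $J_r$ consist of the $N^2$ main pages with positions in $((r-1)/N,r/N]$. A main page at position $x$ links to all pages of $J_r$ other than itself if
\[
\Xi((r-1)/N)<x\le\Xi(r/N),
\]
and to all pages of the cycle if $x>p$. In addition, each main page links to one dangling page, so that each dangling page receives $N$ such links. The first three groups form ESCC, and $\alpha\to1$.

Let $\zeta_r$ be the average of $\zeta$ over $((r-1)/N,r/N]$. A page $j\in J_r$ receives $N^2\zeta_r+O(1)$ links from pages of out-degree $N^2$ or $N^2+1$. The dangling pages add at most $1/N$ to any weight. Hence, uniformly in $r$,
\[
w_j=\zeta_r\bigl(1+O(N^{-2})\bigr)+O(1/N).
\]
The other pages of ESCC form a fraction $O(1/N)$ and have weights at most $1+O(1/N)$. The step function with values $\zeta_r$ converges to $\zeta$ in $L^1$. This proves the assertions about weights.

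Put $a_0^-=a_0^+=1$ and
\[
a^-_{k+1}=\Xi\bigl(\lfloor Na_k^-\rfloor/N\bigr),\qquad a^+_{k+1}=\Xi\bigl(\lceil Na_k^+\rceil/N\bigr).
\]
Since $\Xi$ is continuous, $a_k^\pm\to\Xi^k(1)$ as $N\to\infty$. Start the walk at a main page at position $x$. Except with probability at most $k/N^2$, it visits no dangling page in its first $k$ steps. From a position $x\le a^-_{k+1}$, such a walk moves to a position at most $a_k^-$. From a position $x>a^+_{k+1}$, it moves to Pure OUT or to a position above $a_k^+$. By induction, it has $\tau>k$ if $x\le a_k^-$, and $\tau\le k$ if $x>a_k^+$. Thus $a_k\to\Xi^k(1)$.

The principal submatrix of $T$ on the ring gives $\lambda_1\ge2^{-1/N^2}$. Walks started on the ring give $\E\tau\ge n_T^{-1}(1+2+\dots+N^2)\to\infty$. \qed

One sequence of graphs thus attains a bound in (\ref{lorenz}) in the limit for all $c$ at once. Since $p_1=a_1\to p<1$, the graphs of this sequence eventually satisfy the hypotheses of both (\ref{oldub}) and (\ref{oldlb}). If all weights are equal, both sides of (\ref{lorenz}) reduce to $\alpha(1-c)/(1-cp_1)$, the expression in (\ref{oldlb}).

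\section{When the damping factor should be 1/2}
\label{sec:half}

We now turn the bounds on the mass into bounds on $c^*$. We start with the degree profile.

\begin{proposition}\label{pr:interval}
Let $(\alpha,\nu)$ be the data of a Web Graph. The equations $c\,\theta_+(c)=\alpha(1-c)$ and $c\,\theta_-(c)=\alpha(1-c)$ have unique solutions $\underline c$ and $\overline c$, respectively, in $(0,1)$. These are the infimum and the supremum of $c^*$ over all Web Graphs with data $(\alpha,\nu)$.
\end{proposition}

\noindent{\bf Proof.} By (\ref{mass}) and (\ref{sharp}), the functions $g_\pm(c)=\theta_\pm(c)/(\alpha(1-c))$ are the supremum and the infimum of $g(c)$ over these graphs. Every $g$ satisfies $0\le g'(c)\le(1-c)^{-2}$ and $1+p_1c\le g(c)\le1/(1-c)$, with the same $p_1>0$. Hence $cg_\pm(c)$ are continuous and strictly increasing, and each takes the value one exactly once. By (\ref{cstar}), $\underline c\le c^*\le\overline c$.

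If $c<\overline c$, then $cg_-(c)<1$, so some graph has $cg(c)<1$ and thus $c^*>c$. Similarly, if $c>\underline c$, then some graph has $c^*<c$. \qed

In the same way, Theorem~\ref{th:lorenz} places $c^*$ between the roots of
\[
\sum_{k\ge0}c^{k+1}\Phi^k(1)=1\qquad\text{and}\qquad\sum_{k\ge0}c^{k+1}\Psi^k(1)=1,
\]
and each root is the limit of $c^*$ along the corresponding sequence in part (ii). This also settles what can be deduced from $p_1$ alone.

\begin{proposition}\label{pr:golden}
Every Web Graph satisfies, for $c\in(0,1)$,
\[
\alpha(1-c)(1+p_1c)\le\|\pi_T(c)\|_1\le\alpha(1-qc),\qquad
\frac1{1+\sqrt{p_1}}\le c^*\le\frac2{1+\sqrt{1+4p_1}} .
\]
For every $p\in(0,1)$, each of these bounds is attained in the limit along Web Graphs with $p_1\to p$, $\alpha\to1$, $p_1<\lambda_1$ and $1/(1-p_1)<\E\tau$.
\end{proposition}

\noindent{\bf Proof.} We have $0\le a_k\le p_1$ for $k\ge2$, so $1+p_1c\le g(c)\le(1-qc)/(1-c)$. The bounds follow from (\ref{mass}) and (\ref{cstar}).

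Put $t=\min\{p,1-p\}$, and let $\mu$ have mass $t$ at $p/t$ and mass $1-t$ at zero. Then $\Psi(p)=0$ and $\Phi(p)=p$. Hence $\Psi^k(1)=0$ and $\Phi^k(1)=p$ for $k\ge2$, and Theorem~\ref{th:lorenz}(ii) applies. \qed

Since $1+pc<1/(1-pc)$ and $2/(1+\sqrt{1+4p})>1/(1+p)$, these graphs violate (\ref{oldlb}) and the right side of (\ref{oldc}). As $p\to1$, the sharp upper bound on $c^*$ tends to $(\sqrt5-1)/2\approx0.618$. So a small leak $q$ does not by itself justify the value $1/2$.

On the other hand, Proposition~\ref{pr:golden} proves that $c^*<0.85$ for every Web Graph with $p_1\ge0.21$. Its lower bound on $c^*$ exceeds the one in (\ref{oldc}) whenever $p_1<\lambda_1^2$. For the two datasets of \cite{ALP}, with $p_1=0.97557$ and $p_1=0.99659$, it gives $c^*>0.5030$ and $c^*>0.5004$, in place of $0.5001$ and $0.5002$.

The graphs with $c^*$ near $0.618$ send almost all links to a small set of pages. Once this is ruled out, $c^*$ does tend to $1/2$ as $q\to0$. The last theorem gives the exact worst-case rates in two such cases.

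\begin{theorem}\label{th:rates}
Every Web Graph satisfies
\begin{equation}\label{compare}
\tfrac14\Lambda(\tfrac12)\le c^*-\tfrac12\le\Lambda(\tfrac12).
\end{equation}
Moreover, the following holds for fixed $c\in(0,1)$ and $q\le1/2$.
\begin{itemize}
\item[(i)] If all weights are at most $\kappa$, where $\kappa>1$, then
\begin{equation}\label{kappa}
\Lambda(c)\le(1-c)\sum_{k\ge1}c^k\min\Bigl\{1,\ q\,\frac{\kappa^k-1}{\kappa-1}\Bigr\}.
\end{equation}
For each $q$, the right side is the limit of $\Lambda(c)$ along graphs with weights at most $\kappa$ and $1-p_1\to q$. Up to positive factors depending on $c$ and $\kappa$, it equals
\[
q\ \ \text{if }c\kappa<1,\qquad q\log(1/q)\ \ \text{if }c\kappa=1,\qquad q^{\log(1/c)/\log\kappa}\ \ \text{if }c\kappa>1 .
\]
\item[(ii)] Let $\gamma>1$ and $b>0$. Suppose that, for all $s>0$, the fraction of ESCC pages with in-degree above $s$ is at most $bs^{-\gamma}$. Then, with a constant depending only on $c,\gamma,b$,
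\[
\Lambda(c)\le{\rm const}\cdot\bigl(\log(1/q)\bigr)^{-\beta},\qquad\beta=\frac{\log(1/c)}{\log(\gamma/(\gamma-1))}.
\]
If $b\ge2^{\lceil\gamma\rceil+1}$, this order is attained along a sequence of such graphs with $q\to0$, $\alpha\to1$, and all out-degrees at most two.
\end{itemize}
\end{theorem}

\noindent{\bf Proof.} By (\ref{mass}) and (\ref{cstar}), $2c^*-1=c^*\Lambda(c^*)\ge\frac12\Lambda(\frac12)$. Also,
\[
c^*=\frac1{g(c^*)}\le\frac1{g(\frac12)}=\frac1{2(1-\Lambda(\frac12))}\le\frac12+\Lambda(\tfrac12),
\]
because $\Lambda(\frac12)\le\frac12$. This proves (\ref{compare}).

Put $y_k=1-a_k$. Since $\Psi(1-y)=p_1-\Phi(y)$, relations (\ref{mass}) and (\ref{onestep}) give
\begin{equation}\label{rec}
y_1=q,\qquad y_{k+1}\le q+\Phi(y_k),\qquad\Lambda(c)=(1-c)\sum_{k\ge1}c^ky_k .
\end{equation}

(i) Here $\Phi(y)\le\kappa y$, and (\ref{kappa}) follows from (\ref{rec}). For sharpness take $1<\kappa'<\kappa$, and let $\mu$ have mass $(1-q)/\kappa'$ at $\kappa'$ and the remaining mass at zero. Then $1-\Psi(1-y)=\min\{1,q+\kappa'y\}$. The graphs of Theorem~\ref{th:lorenz}(ii) with $\Xi=\Psi$ eventually have weights below $\kappa$. Their $\Lambda(c)$ tends to the right side of (\ref{kappa}) with $\kappa'$ in place of $\kappa$. Now let $\kappa'\uparrow\kappa$ and take a diagonal sequence.

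The fraction $(\kappa^k-1)/(\kappa-1)$ lies between $\kappa^{k-1}$ and $\kappa^k/(\kappa-1)$. Splitting the sum at $k=\log(1/q)/\log\kappa$ gives the three orders.

(ii) Put $\rho=1-1/\gamma$, so that $\rho^\beta=c$. Since $w_j\le e_j+1$, the tail condition gives
\[
\Phi(y)\le y+\int_0^y(b/x)^{1/\gamma}dx=y+b^{1/\gamma}y^\rho/\rho .
\]
As $q\le y_k\le y_k^\rho$ for $k\ge1$, we get $y_{k+1}\le Dy_k^\rho$ with $D=2+b^{1/\gamma}/\rho$. Hence $y_k\le D^\gamma q^{\rho^{k-1}}$.

Let $K\ge0$ be the least integer with $\rho^K\log(1/q)\le1$. Then $y_k\le D^\gamma\exp(-\rho^{k-K})$ for $1\le k\le K$, and by (\ref{rec}),
\[
\Lambda(c)\le c^K\Bigl(1+D^\gamma\sum_{j\ge0}c^{-j}\exp(-\rho^{-j})\Bigr).
\]
The series converges, and $c^K=\rho^{K\beta}\le(\log(1/q))^{-\beta}$. This is the upper bound.

For the lower bound put $z_0=\lceil\gamma\rceil$ and $z_{j+1}=\lfloor z_j/\rho\rfloor$. Then
\[
z_{j+1}-(\gamma-1)>\rho^{-1}\bigl(z_j-(\gamma-1)\bigr).
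\]
So the integers $z_j$ increase strictly, and $z_j-z_0\ge\rho^{-j}-2$. Also, $z_j-z_{j-1}\le z_j/\gamma$.

Given $K\ge1$, build a tree with levels $0,\dots,K$, where level $j$ has $2^{z_K-z_j}$ pages. Every page of level $j-1$ has one link, to level $j$, and these links are spread evenly. The single page of level $K$ links to a dangling page and to a cycle of length two, which is Pure OUT.

Pages of level $j\ge1$ have in-degree $2^{z_j-z_{j-1}}\le2^{z_j/\gamma}$, and $n_T\ge2^{z_K-z_0}$. For $s\ge1$, the fraction of ESCC pages with in-degree above $s$ is therefore at most
\[
\sum_{j:\ 2^{z_j}>s^\gamma}2^{z_0-z_j}\le2^{z_0+1}s^{-\gamma}\le bs^{-\gamma}.
\]
For $s<1$ the tail condition is trivial.

Here $q=(1/2+2/n)/n_T\le1/n_T$, so $\log(1/q)\ge(\rho^{-K}-2)\log2$. From every page of the tree, the walk leaves ESCC within $K+1$ steps with probability at least $1/2$. Thus, for large $K$,
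\[
\Lambda(c)\ge c^{K+1}/4\ge{\rm const}\cdot(\log(1/q))^{-\beta}
\]
with a positive constant. \qed

By (\ref{compare}), the case $c=1/2$ gives the worst-case order of $c^*-1/2$. Inequality (\ref{oldc}) predicts that this difference is $O(q)$. For weights bounded by $\kappa$, this is guaranteed if and only if $\kappa<2$. The worst-case order is $q\log(1/q)$ for $\kappa=2$, and $q^{\log2/\log\kappa}$ for $\kappa>2$. For the tail exponent $\gamma\approx1.1$ measured on the Web \cite{Broder}, part (ii) gives $\beta\approx0.29$.

\section{Conclusions}
\label{sec:concl}

We have determined how far the PageRank mass of ESCC and the fair damping factor $c^*$ can vary when the degree profile is prescribed, and, asymptotically, when the weight distribution or only $p_1$ is prescribed. The bounds need no assumption on the spectrum or on the powers of $T$.

The conclusion of \cite{ALP} that $c^*$ is below $0.85$ holds for all Web Graphs with $p_1\ge0.21$. The more precise value $1/2$ is correct in the limit $q\to0$ under bounded weights or power-law in-degrees with $\gamma>1$, and it can be wrong without such a restriction.

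Our results concern the worst case. The extremal graphs of Theorem~\ref{th:lorenz} are dense, and we do not require extremal graphs to contain a giant strongly connected component before the dangling pages are linked. It would be interesting to solve (\ref{LP}) for real crawls and see where they lie within the interval (\ref{sharp}).

\section*{Appendix: A Rewiring Lemma}

The proof uses two standard devices: cyclic covers of a graph, as in the theory of voltage graphs \cite{GT}, and switchings of pairs of links.

\begin{lemma}\label{lm}
Let $W$ be a Web Graph. Let $H$ be a directed multigraph, possibly with loops, on $N$ copies of each page $i\in C$, in which every copy of $i$ has out-degree $m_i$ and in-degree $e_i$. Number the links of $H$ by $1,\dots,\mathcal E$. For a prime $L>\mathcal E^2$, define the cover $H_L$ on the pairs $(v,j)$, $j\in{\mathbb Z}/L{\mathbb Z}$, by replacing link number $k$, from $v$ to $v'$, with the $L$ links $(v,j)\to(v',j+k)$.

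Then there is an integer $b_H\ge0$, independent of $L$, with the following property. In the disjoint union of $H_L$ and $b_H$ copies of the subgraph of $W$ on $C$, one can change the heads of $2b_H$ links so as to obtain the ESCC of a rewiring of $W$.
\end{lemma}

\noindent{\bf Proof.} The numbers of the links are distinct and nonzero modulo $L$. Hence $H_L$ has no loops or multiple links, and it has the same degrees as $H$.

Call a strongly connected component of $H$ a trap if no link leaves it and it is not a dangling page. Let $b_H$ be the number of traps. Every vertex of $H$ can reach a dangling page or a trap. A trap contains a simple directed cycle. The numbers of the links of this cycle have a sum between $1$ and $\mathcal E^2$, so the sum generates ${\mathbb Z}/L{\mathbb Z}$. By going round the cycle repeatedly, we see that the preimage of the trap in $H_L$ is strongly connected.

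For each trap, choose a link $v\to v'$ in its preimage. Take a new copy of the subgraph of $W$ on $C$, and choose a link $x\to x'$ in it. Such a link exists, because the presence of a trap implies $m_i>0$ for some $i$. Replace the two links by $v\to x'$ and $x\to v'$. This preserves all degrees and creates no loops or multiple links.

A shortest path in the new copy from $x'$ to a dangling page does not use $x\to x'$, so $x'$ still reaches a dangling page. Hence so does $v$. A shortest path from $v'$ to $v$ in the preimage of the trap does not use $v\to v'$. Hence $v'$, and then $x$, reach a dangling page. Before the replacement, every vertex had a path to a dangling page or to one of the vertices $v$. Following this path until it ends or first meets some $v$ or $x$, we see that every vertex now reaches a dangling page.

There are $LN+b_H$ copies of each page of $C$. Identify them with the corresponding pages in $LN+b_H$ copies of $W$, and restore the copies of $O$ with all links into them. No page of these copies of $O$ reaches a dangling page. The result is a rewiring of $W$ with the stated ESCC. \qed

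\end{document}
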